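# The Survival Horizon of Moment Bounding Systems for Compartmental Spreading Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks for how long a deterministic bounding system can certify that an epidemic is still alive. We consider systems which use the equations for marginals on at most $k$ of the $n$ nodes, together with any inequalities valid for all distributions. Suppose that total contact rates per node are bounded, and that the disease-free set is absorbing and uniformly reachable by internal transitions. We show that every lower bound on prevalence which such a system produces decays exponentially, on a time scale of at most $C^k(n/k)^{\lfloor k/2\rfloor}$. For the supercritical $SIS$ process on the complete graph, started fully infected, an explicit system attains this time up to a factor $e^{O(k)}$, for every $k\le n$. We then restrict the inequalities to the Fréchet bounds of order $k$. For the same process, and $k$ up to a small multiple of $n$, the horizon falls to $e^{\Theta(k)}$, independently of the size of the network.

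## I. Introduction

### A. Motivation, Background, and Contributions

The moment equations of a spreading process on a network are not closed. Watkins, Nowzari, Preciado and Pappas [1] close them with the Fréchet inequalities, and obtain *bounding systems* whose trajectories enclose the exact moments. One intended use is to guarantee that a behavior survives for a prescribed time.

Here a difficulty appears. For the Susceptible-Infected-Susceptible ($SIS$) process with unit recovery rates and a fully infected start, the Fréchet lower bound of [1] equals $e^{-t}$, whatever the infection rates. The process itself may live for a time exponential in $n$ [17]. The last section of [1] proposes to bound higher moments too. It is natural to ask how much time each further order buys, and whether better inequalities would buy more.

*Literature Review:* The first-order systems were refined in [2]. Semidefinite constraints have been used to bound higher moments of epidemics [3] and of reaction networks [4]–[6], and to bound mean passage times [7]. Cho [8] bounds the evolution of the contact process using nonnegativity of local marginals. Second-order closures also improve bounds on the speed of extinction [9]. These works construct valid bounds. We know of none that determines how long a given order can certify survival.

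The closest result is static. Among laws sharing their $k$-wise marginals with $n$ independent, identically distributed bits, the largest probability of a constant string is $\Theta(n^{-\lfloor k/2\rfloor})$, for fixed $k$ and fixed bias. This is due to Benjamini, Gurel-Gurevich and Peled [10] and to Peled, Yadin and Yehudayoff [11]. Our exponent has the same origin, but the law of a spreading process is neither a product nor exchangeable. We borrow the combination of linear programming duality and hypercontractivity from O'Donnell and Zhao [12]. We also use the positivity induction familiar from the Lovász local lemma and polymer models [13].

*Statement of Contributions:* We prove four results.

1. Under Assumptions (A1)–(A3) below, the equations of order $k$ have a solution, made of genuine probability laws, which becomes disease-free on the time scale $C^k(n/k)^{\lfloor k/2\rfloor}$ (Theorem 1). The main new step is an interpolation which extends the static lower bound of [11], up to a factor $e^{O(k)}$, to interacting nodes (Lemma 2).
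2. This time scale is attained, up to $e^{O(k)}$, by fully infected supercritical $SIS$ on the complete graph (Theorem 2, Corollary 2).
3. Consider fully infected $SIS$ with bounded rates, on any network where every node's infection probability stays bounded below. Inequalities involving at most $m$ nodes then certify survival only for time $e^{O(m)}$ (Theorem 3).
4. On sufficiently good regular expanders, the Fréchet system of order $k$ does certify survival for a time exponential in $k$, for $k$ up to a small multiple of $n$ (Theorem 4).

### B. Preliminaries

*Probability:* We write $[n]=\{1,\dots,n\}$ and $\mu(f)=\sum_x\mu(x)f(x)$. Inequalities between signed measures are pointwise.

*Polynomials:* We use three classical facts.

- **(P1)** If $g$ has degree at most $k$ on $\{-1,1\}^n$, then $\|g\|_2\le e^k\|g\|_1$ under the uniform measure [14, Thm. 9.22].
- **(P2)** If a real polynomial $p$ has degree at most $d$ and $v\ge u_0>0$, then $|p(v)|\le(4v/u_0)^d\max_{[0,u_0]}|p|$. This follows from the extremal growth of the Chebyshev polynomials.
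- **(P3)** A polynomial of degree $2r+1$ which is nonnegative on $[-1,1]$ equals $(1+u)p_1(u)^2+(1-u)p_2(u)^2$, with $p_1,p_2$ real and of degree at most $r$ [15, Thm. 1.21.1].

## II. Bounding Systems of Arbitrary Order

### A. The Spreading Process

Each node $i\in[n]$ occupies a compartment $x_i$ in a finite set $\mathcal C$. As in [1], it moves from $c$ to $c'$ at rate
$$\delta_i^{\{c\to c'\}}+\sum_{j\ne i}\beta_{ij}^{\{x_j;\,c\to c'\}}.$$
The first term describes *internal* transitions and the second *external* ones. Let $L$ be the generator, $P_t=e^{tL}$, and $\mu_0$ the initial law. The contact rate of a pair of nodes is
$$b_{ij}=\sum_{\tilde c,c,c'}\Big(\beta_{ij}^{\{\tilde c;\,c\to c'\}}+\beta_{ji}^{\{\tilde c;\,c\to c'\}}\Big).$$
We make the following assumptions.

- **(A1)** There is $B>0$ with $\sum_{j\neq i} b_{ij}\le B$ for all $i$. We set $h=1/(200B)$.
- **(A2)** There is a nonempty set $\mathcal H\subset\mathcal C$ of healthy compartments such that the process cannot leave $\mathcal D=\mathcal H^n$.
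- **(A3)** Any node, started in any compartment and moved by its internal transitions alone, is in $\mathcal H$ at time $h$ with probability at least $y>0$.

The *prevalence* $\rho(x)$ is the fraction of nodes outside $\mathcal H$.

### B. Bounding Systems and Their Trajectories

Let $\mathcal F_k$ be the span of the functions which depend on at most $k$ nodes. A signed measure of total mass one on $\mathcal C^n$ is *$m$-consistent* if all its marginals on at most $m$ nodes are nonnegative. For two events, nonnegativity of the $2\times2$ table is exactly the Fréchet inequalities. So $m=k+1$ describes the Fréchet closure of order $k$. The case $m=n$ imposes every inequality that holds for all probability laws.

Fix $1\le k\le m\le n$. A *$(k,m)$-bounding system* consists of observables $f_1(t,\cdot),\dots,f_N(t,\cdot)\in\mathcal F_k$, continuously differentiable in $t$, and an equation $\dot z=F(t,z)$ with $z_a(0)\ge\mu_0(f_a)$. The field $F$ is continuous, locally Lipschitz in $z$, and satisfies
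$$\mu\big((\partial_t+L)f_a\big)\le F_a(t,z)\tag{1}$$
whenever $\mu$ is $m$-consistent and $\mu(f_b)\le z_b$ for all $b$, with equality for $b=a$. Lower bounds are included by changing the sign of an observable. The system *certifies* any inequality which holds for all $m$-consistent $\mu$ with $\mu(f_a)\le z_a(t)$ for every $a$. The Fréchet systems of [1], [2] are built in this way, with $k=1$ and $m=2$.

A *$(k,m)$-trajectory* is a piecewise continuous curve of $m$-consistent measures, starting at $\mu_0$, such that
$$\mu_t(f)=\mu_0(f)+\int_0^t\mu_s(Lf)\,ds\qquad\text{for all }f\in\mathcal F_k.\tag{2}$$
The law of the process is one such trajectory. The usual comparison argument shows that a bounding system must enclose all the others as well.

**Lemma 1 (Enclosure).** *Every $(k,m)$-bounding system and every $(k,m)$-trajectory satisfy $\mu_t(f_a)\le z_a(t)$ for all $a$, for as long as both are defined.*

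**Proof:** Let $z'_a=\max\{z_a,\mu_t(f_a)\}$ and $\Delta(t)=\max_a(z_a'-z_a)$. If $\mu_t(f_a)\ge z_a$, then (1), applied at $z'$, gives $\frac{d}{dt}\mu_t(f_a)\le F_a(t,z')$. On a compact time interval, $F_a(t,z')\le F_a(t,z)+\Lambda\Delta(t)$ for some constant $\Lambda$. Hence $\dot\Delta\le\Lambda\Delta$ almost everywhere. Since $\Delta(0)=0$, we have $\Delta\equiv0$. ∎

No such system can therefore certify a prevalence larger than
$$\underline\rho_{k,m}(t)=\inf\{\mu_t(\rho):\ (\mu_s)_{s\le t}\text{ is a }(k,m)\text{-trajectory}\}.$$
This holds however many equations the system has. Note that $\underline\rho_{k,m}$ is nondecreasing in both $k$ and $m$.

### C. Interpolating to the Disease-Free Set

We now join the law of the process at time $h$ to a disease-free law, along a family whose moments of order $k$ are polynomials of degree at most $k$. The family must remain nonnegative a fixed distance *behind* its starting point. This property produces the integer part in the exponent.

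**Lemma 2 (Interpolation).** *Assume (A1) and (A3), and fix $x\in\mathcal C^n$. There are signed measures $\Gamma^\theta$ of mass one, indexed by $\theta\in\mathbb R^n$, such that:*

1. *$\Gamma^{\mathbf 0}=P_h(x,\cdot)$, and $\Gamma^{\mathbf 1}$ is a probability law on $\mathcal D$;*
2. *for every $k$ and $f\in\mathcal F_k$, the map $\theta\mapsto\Gamma^\theta(f)$ is multi-affine of degree at most $k$;*
3. *$\Gamma^\theta\ge0$ whenever $\|\theta\|_\infty\le y/2$.*

**Proof:** *Blocks.* Realize each external rate by an independent Poisson clock. When the clock rings, the transition occurs if the two nodes are in the required compartments. Join $i$ and $j$ if one of their clocks rings in $[0,h]$, and let $\Pi$ be the partition into connected components. Then
$$\Pr(\Pi=\mathcal P)=Z^{-1}\prod_{K\in\mathcal P}w(K),\qquad w(K)=\sum_{E}\prod_{\{i,j\}\in E}\big(e^{hb_{ij}}-1\big).$$
Here $E$ runs over the edge sets of connected graphs on $K$, and $Z=\prod_{i<j}e^{hb_{ij}}$. In particular $w(\{i\})=1$.

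Given $\Pi$, the blocks evolve independently. The conditional law $\sigma_K$ of a block $K$ at time $h$ does not depend on the other blocks. (If $w(K)=0$, let $\sigma_K$ be any law.) For a singleton, $\sigma_{\{i\}}$ is the law $\pi_i$ produced by internal transitions alone.

Explore the block of $i$ one node at a time. If it has more than $j$ nodes, the first $j$ explored nodes reveal at least $j$ rings. This has probability at most $\Pr(\mathrm{Poisson}(jhB)\ge j)\le(ehB)^j$. Moreover, $\Pr(K\in\Pi)\ge w(K)e^{-hB|K|}$. Since $hB=1/200$,
$$\sum_{K\ni i,\ |K|\ge2}4^{|K|}w(K)\le\sum_{j\ge1}\big(4e^{1/200}\big)^{j+1}\Big(\frac e{200}\Big)^j<\frac12.\tag{3}$$

*Construction.* Let $\nu_i=\pi_i(\cdot\mid\mathcal H)$, so that $\nu_i\le\pi_i/y$ by (A3). Put $\pi_i^\theta=(1-\theta_i)\pi_i+\theta_i\nu_i$ and $\pi_K^\theta=\bigotimes_{i\in K}\pi_i^\theta$. Define
$$\Gamma_K^\theta=\pi_K^\theta+(1-\theta_{\min K})\big(\sigma_K-\pi_K^{\mathbf 0}\big),\qquad \Gamma^\theta=\mathbb E\bigotimes_{K\in\Pi}\Gamma_K^\theta.$$
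Each $\Gamma_K^\theta$ has mass one. It equals $\sigma_K$ at $\theta=\mathbf 0$ and $\bigotimes_{i\in K}\nu_i$ at $\theta=\mathbf 1$, which proves the first claim.

The marginal of $\Gamma_K^\theta$ on a nonempty set $S\subset K$ is multi-affine in $(\theta_i)_{i\in K}$, of degree at most $|S|$. Distinct blocks use distinct variables, so the second claim follows.

*Positivity.* Let $\|\theta\|_\infty\le y/2$. Then $\pi_i^\theta\ge\pi_i/2$ and $0\le1-\theta_i\le2$. For $|K|\ge2$ we may therefore write
$$\Gamma_K^\theta=\Gamma_K^+-2^{|K|+1}\pi_K^\theta,\qquad\text{with }\Gamma_K^+\ge0.$$
For singletons, $\Gamma^\theta_{\{i\}}=\pi_i^\theta$. Expanding the product over blocks gives
$$Z\,\Gamma^\theta=\sum_{\mathcal K}\Xi(U_{\mathcal K})\ \pi^\theta_{U_{\mathcal K}}\otimes\bigotimes_{K\in\mathcal K}w(K)\Gamma_K^+ .$$
Here $\mathcal K$ runs over families of disjoint sets of size at least two, and $U_{\mathcal K}$ is the set of nodes left uncovered. The coefficient is
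$$\Xi(U)=\sum_{\mathcal K'}\prod_{K\in\mathcal K'}\big(-2^{|K|+1}w(K)\big),$$
where $\mathcal K'$ runs over such families inside $U$.

It remains to show that $\Xi>0$. We have $\Xi(\emptyset)=1$, and we prove by induction on $|U|$ that $\Xi(U)\ge\frac12\Xi(U\setminus\{i\})>0$ for every $i\in U$. If $i\in K\subset U$, the induction hypothesis gives $\Xi(U\setminus K)\le2^{|K|-1}\Xi(U\setminus\{i\})$. Hence, by (3),
$$\Xi(U)=\Xi(U\setminus\{i\})-\sum_{i\in K\subset U,\ |K|\ge2}2^{|K|+1}w(K)\,\Xi(U\setminus K)\ge\tfrac12\,\Xi(U\setminus\{i\}).\qquad∎$$

The next lemma limits the growth of a nonnegative polynomial along this family.

**Lemma 3 (Extrapolation).** *Let $1\le k\le n$ and $0<a\le1$. If $\Phi$ is multi-affine of degree at most $k$ and nonnegative on $[-a,a]^n$, then*
$$\Phi(\mathbf 1)\le(18/a)^k\,(n/k)^{\lfloor k/2\rfloor}\,\Phi(\mathbf 0).$$

**Proof:** Write $g(s)=\Phi(as)=\sum_S\hat g(S)\prod_{i\in S}s_i$. On $\{-1,1\}^n$ this function is nonnegative with mean $\Phi(\mathbf 0)$. So (P1) gives $\sum_S\hat g(S)^2\le e^{2k}\Phi(\mathbf 0)^2$.

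Let $\psi(u)=\Phi(au\mathbf 1)=\sum_S\hat g(S)u^{|S|}$ and $u_0=\sqrt{k/n}$. By Cauchy–Schwarz, for $0\le u\le u_0$,
$$|\psi(u)|\le e^k\Phi(\mathbf 0)(1+u^2)^{n/2}\le e^{3k/2}\Phi(\mathbf 0)=:M.$$
Let $r=\lfloor k/2\rfloor$. If $\deg\psi\le2r$, then (P2) gives $\psi(1/a)\le(4/a)^{2r}(n/k)^rM$.

Otherwise $\deg\psi=k=2r+1$. Since $\psi\ge0$ on $[-1,1]$, we may apply (P3). On $[0,u_0]$ we have $p_1^2\le\psi\le M$. The term containing $p_2$ is nonpositive at $u=1/a$, so (P2), applied to $p_1$, gives
$$\psi(1/a)\le(2/a)\,p_1(1/a)^2\le(4/a)^{2r+1}(n/k)^rM.$$
In both cases the claim follows from $\Phi(\mathbf 1)=\psi(1/a)$ and $4e^{3/2}<18$. ∎

### D. The Horizon

**Theorem 1 (Universal Horizon).** *Assume (A1)–(A3), let $1\le k\le n$, and set*
$$T_k=h\,(36/y)^k\,(n/k)^{\lfloor k/2\rfloor}.$$
*From every initial law there is a $(k,n)$-trajectory with $\mu_t(\mathcal D^c)\le2e^{-t/T_k}$ for all $t\geq 0$. In particular, $\underline\rho_{k,m}(t)\le2e^{-t/T_k}$ for $k\le m\le n$.*

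**Proof:** Put $\varepsilon=h/T_k\le1/36$ and fix $x$. By linear programming duality,
$$\max\{\mu(\mathcal D):\ \mu\ge0,\ \mu(f)=P_hf(x)\ \ \forall f\in\mathcal F_k\}=\min\{P_hf(x):\ f\in\mathcal F_k,\ f\ge\mathbf 1_{\mathcal D}\}.$$
Let $f$ be feasible on the right, and set $\Phi(\theta)=\Gamma^\theta(f)$. By Lemma 2, this polynomial satisfies the hypotheses of Lemma 3 with $a=y/2$. Also $\Phi(\mathbf 1)\ge1$ and $\Phi(\mathbf 0)=P_hf(x)$. Thus $P_hf(x)\ge\varepsilon$.

It follows that there is a Markov kernel $Q$ with $Qf=P_hf$ for all $f\in\mathcal F_k$, and with $Q(x,\mathcal D)\ge\varepsilon$ for all $x$. For $x\in\mathcal D$ we take $Q(x,\cdot)=P_h(x,\cdot)$, which is supported on $\mathcal D$ by (A2). Define
$$\mu_t=\mu_0Q^jP_{t-jh}\qquad\text{for }jh\le t<(j+1)h.$$
Between multiples of $h$, this curve solves the full forward equation. At multiples of $h$, the expectations of functions in $\mathcal F_k$ do not jump. Hence (2) holds. Finally,
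$$\mu_t(\mathcal D^c)\le(1-\varepsilon)^{\lfloor t/h\rfloor}\le2e^{-t/T_k},\tag{4}$$
and $\rho\le\mathbf 1_{\mathcal D^c}$. ∎

**Remark 1 (Other Moment Methods).** Follow the exact dynamics for a time $u\in(0,h)$ before starting the construction, and average over $u$ against a smooth, compactly supported density. The resulting trajectory is infinitely differentiable and still satisfies $\mu_t(\mathcal D^c)\le 2e^{-t/T_k}$. It consists of probability laws, so it meets every valid semidefinite constraint. Theorem 1 thus also limits programs of the kind in [4]–[6], when they are applied to this process with moment equations of order at most $k$.

A lower bound on the mean time to reach $\mathcal D$ is commonly proved with a function $f$ such that $f\le0$ on $\mathcal D$ and $Lf\ge-\mathbf 1_{\mathcal D^c}$. The mean time from $x$ is then at least $f(x)$.

**Corollary 1 (Drift Functions).** *Under (A1)–(A3), any such $f$ in $\mathcal F_k$ satisfies $f\le T_k$.*

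**Proof:** Start the trajectory of Theorem 1 at $x$. By (2), $f(x)\le\mu_t(f)+\int_0^t\mu_s(\mathcal D^c)\,ds$. By the first inequality in (4), the integral is at most $h/\varepsilon=T_k$, and $\limsup_{t\to\infty}\mu_t(f)\le0$. ∎

## III. Example Applications

Theorem 1 applies to the $SIS$, $SI_1SI_2S$ and $SEIV$ processes of [1] whenever (A1) holds and the rates of recovery and disease progression are at least some $\delta_->0$. For the first two, take $\mathcal H=\{S\}$ and $y=1-e^{-\delta_-h}$. For $SEIV$, take $\mathcal H=\{S,V\}$ and $y=(1-e^{-\delta_-h/2})^2$.

The rest of this section concerns $SIS$, **started with every node infected**. We write $x_i=1$ for an infected node, $\delta_i$ for its recovery rate, and $\beta_{ij}$ for the rate at which $j$ infects $i$.

### A. $SIS$ with All Moment Inequalities

By a *$(\lambda,\gamma)$-network* we mean a $d$-regular graph with $\delta_i=1$ and $\beta_{ij}=\lambda/d$ on edges, where $\lambda>1$. All eigenvalues of its adjacency matrix, other than the one belonging to the constant vector, must have modulus at most $\gamma d$.

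Split $x$ into its constant part and an orthogonal part, whose squared norm is $n\rho(1-\rho)$. This shows that the total infection rate is
$$b(x)=\lambda n\rho(1-\rho)(1+\xi(x)),\qquad|\xi(x)|\le\gamma.\tag{5}$$
Also $b(x)\le\lambda n\rho$. Let $\phi$ solve $\dot\phi=\lambda\phi(1-\phi)-\phi$ with $\phi(0)=1$. Then $\phi\ge\phi_*:=1-1/\lambda$.

**Theorem 2 (A System Attaining the Horizon).** *On a $(\lambda,\gamma)$-network, let $2\le 2r\le n$ and $R=(2\gamma+3\sqrt{r/n})/\phi_*$. The single equation $\dot z=2r\lambda R^{2r}$, $z(0)=0$, is a $(2r,n)$-bounding system for the observable $(\rho/\phi(t)-1)^{2r}$. It certifies*
$$|\mu_t(\rho)-\phi(t)|\le\phi(t)\,R\,(2r\lambda t)^{1/(2r)}.$$

**Proof:** Let $u=\rho/\phi-1$, which vanishes initially. It jumps up by $s=1/(n\phi)$ at rate $b$, and down by $s$ at rate $n\rho$. By (5),
$$(\partial_t+L)u=\lambda\rho\big[-u+\xi(1-\rho)/\phi\big].$$
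Taylor's formula and $b+n\rho\le2\lambda n\rho$ give
$$(\partial_t+L)u^{2r}\le2r\lambda\rho\Big[-u^{2r}+\frac{\gamma}{\phi_*}|u|^{2r-1}+\frac{2r}{n\phi_*^2}(|u|+s)^{2r-2}\Big].$$
Put $\bar u=\max\{|u|,R\}$. Since $s/R\le1/(3\sqrt{rn})$, we have $(|u|+s)^{2r-2}\le e^{2/3}\bar u^{2r-2}\le2\bar u^{2r-2}$. The bracket is therefore at most
$$-u^{2r}+\big(\tfrac12+\tfrac49\big)\bar u^{2r}\le R^{2r}.$$
Thus $(\partial_t+L)u^{2r}\le2r\lambda R^{2r}$ at every state, which gives (1). The last claim is Jensen's inequality. ∎

### B. $SIS$ with Fréchet Inequalities

For $A\subset[n]$, let $g_A$ be the indicator that $A$ contains an infected node. The constant function and the $g_A$ with $1\le|A|\le k$ form a basis of $\mathcal F_k$, and
$$Lg_A=\sum_{i\in A}\delta_i\,(g_{A\setminus\{i\}}-g_A)+\sum_{i\in A,\ j\notin A}\beta_{ij}\,(g_{A\cup\{j\}}-g_A).\tag{6}$$
The right side is the generator $\mathcal G$ of the usual dual chain $(A_t)$ on sets [16]. We first show that local inequalities gain nothing from the size of the network.

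**Theorem 3 (Horizon of Local Closures).** *Consider any $SIS$ network with $0<\delta_-\le\delta_i\le\delta_+$ and $\sum_j\beta_{ij}\le B$, started fully infected. Suppose that every node is infected with probability at least $q>0$ throughout $[0,T]$. Set $\alpha=qe^{-B-\delta_+}(1-e^{-\delta_-})$. Then, for $1\le k\le m\le n$ and $1\le t\le T$,*
$$\underline\rho_{k,m}(t)\le2\exp\big(-(\alpha^2/2)^m(t-1)\big).$$

**Proof:** *Patterns are not rare.* Let $S_0,S_1$ be disjoint, with $|S_0|+|S_1|\le m$. Consider the event that $S_1$ is infected and $S_0$ is healthy at time $t\in[1,T]$. By Harris' theorem, the law of the process from a deterministic start has positive correlations [16, Thm. II.2.14]. So all of $S_1$ is infected at time $t-1$ with probability at least $q^{|S_1|}$.

During $[t-1,t]$, require that no recovery clock rings in $S_1$. Require also that each node of $S_0$ has a ring of its recovery clock and no incoming contact. This shows that the event has probability at least $\alpha^m$.

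*The trajectory.* Let $v_A(t)$ be the true expectation of $g_A$, and put $\eta=(\alpha^2/2)^m$. Set $\tilde v=v$ up to time $1$. After that time, set
$$\tilde v_A(t)=e^{-\eta(t-1)}v_A(t)\qquad\text{if }A=\emptyset\text{ or }|A|>k,$$
and solve $\frac{d}{dt}\tilde v_A=(\mathcal G\tilde v)_A$ for $1\le|A|\le k$. There is a unique signed measure $\mu_t$ of mass one with $\mu_t(g_A)=\tilde v_A(t)$ for all $A$. By (6), it satisfies (2).

Start the dual chain at $A$. Let $\tau$ be the first time it is empty or has more than $k$ elements, and let $\zeta=\min\{\tau,t-1\}$. Dynkin's formula gives
$$v_A(t)=\mathbb E\,v_{A_\zeta}(t-\zeta),\qquad\tilde v_A(t)=\mathbb E\big[e^{-\eta(t-1-\zeta)}v_{A_\zeta}(t-\zeta)\big].$$
From a set of size at most $k$, the chain empties within unit time, without branching, with probability at least $\alpha^k$. So $\tau$ is dominated by a geometric variable with that success probability. Since $\eta\le\alpha^k/2$, we get $\mathbb Ee^{\eta\tau}-1\le\eta/(\alpha^k-\eta)\le2\eta\alpha^{-k}$. Therefore
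$$\tilde v_A\le v_A,\qquad0\le e^{\eta(t-1)}\tilde v_A-v_A\le2^{1-m}\alpha^m.\tag{7}$$

*Consistency.* If $S_1=\emptyset$, the pattern has $\mu_t$-mass $1-\tilde v_{S_0}\ge1-v_{S_0}\ge0$. Otherwise its indicator is $\sum_{A\subset S_1}(-1)^{|A|+1}g_{A\cup S_0}$, in which at most $2^{m-1}$ terms have a negative sign. By (7), its mass is at least
$$e^{-\eta(t-1)}\big(\alpha^m-2^{m-1}\cdot2^{1-m}\alpha^m\big)=0.$$
Hence $\mu_t$ is $m$-consistent on $[0,T]$. Finally, (7) gives $\tilde v_{\{i\}}(t)\le2e^{-\eta(t-1)}$ for every $i$. ∎

An exponential gain in $k$ is available, and it needs only the Fréchet inequality $\mu(g_{A\cup\{j\}})\ge\mu(g_A)$. Let $\mathcal G_k$ be the generator $\mathcal G$ with branching suppressed on sets of size $k$.

**Theorem 4 (A Fréchet System of Order $k$).** *On a $(\lambda,\gamma)$-network, let $1\le k<n$ and $1<\lambda'\le\lambda(1-\gamma)(1-k/n)$. Consider the linear system $\dot z=\mathcal G_kz$, indexed by sets with $1\le|A|\le k$, with $z_\emptyset=0$ and $z_A(0)=1$. It is a $(k,k+1)$-bounding system giving lower bounds on the $\mu_t(g_A)$, and it certifies*
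$$\mu_t(\rho)\ge(1-1/\lambda')e^{-\kappa t},\qquad\kappa=\frac{k(\lambda'-1)}{(\lambda')^k-1}.$$

**Proof:** The terms removed from (6) have nonnegative expectation under every $(k+1)$-consistent measure. The off-diagonal entries of $\mathcal G_k$ are nonnegative. Together these facts give (1) for the observables $-g_A$.

Let $\ell_A=1-(\lambda')^{-|A|}$. By (5), a set of size $a<k$ branches at rate at least $\lambda'a$. It loses an element at rate $a$, so $(\mathcal G_k\ell)_A\ge0$. For $|A|=k$,
$$(\mathcal G_k\ell)_A=-k(\lambda'-1)(\lambda')^{-k}=-\kappa\ell_A.$$
Thus $\mathcal G_k\ell\ge-\kappa\ell$. Since $z(0)\ge\ell$, comparison gives $z(t)\ge e^{-\kappa t}\ell$. Now average over singletons. ∎

### C. $SIS$ on the Complete Graph

On the complete graph, the upper and lower bounds meet. Fix $\lambda>1$, put $q=\phi_*/4$, and define the *horizon*
$$H_{k,m}=\inf\{t:\ \underline\rho_{k,m}(t)<q\}.$$

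**Corollary 2 (Sharp Horizons).** *Consider $SIS$ on the complete graph with $\delta_i=1$ and $\beta_{ij}=\lambda/(n-1)$, started fully infected. There are $c,C>0$, depending only on $\lambda$, such that for $n\ge C$,*
$$c^k(n/k)^{\lfloor k/2\rfloor}\le H_{k,n}\le C^k(n/k)^{\lfloor k/2\rfloor}\qquad(1\le k\le n),$$
$$c\,e^{ck}\le H_{k,k+1}\le C^k\qquad(1\le k\le cn).$$
*Both lower bounds are certified by explicit bounding systems.*

**Proof:** Here $B=2\lambda$ and $\gamma=1/(n-1)$. Theorem 1 gives $H_{k,n}\le T_k\ln(2/q)$.

For $k\ge2$, apply Theorem 2 with $r=\lfloor k/2\rfloor$, for which $R\le5\sqrt{r/n}/\phi_*$. It certifies a prevalence of at least $\phi_*/2$ up to time
$$\frac1{2r\lambda}\Big(\frac{\phi_*^2\,n}{100\,r}\Big)^r.$$
This is at least $c^k(n/k)^r$ for small enough $c$.

Next, take $\lambda'=2\lambda/(\lambda+1)$, so that $1-1/\lambda'=2q$. This value is admissible in Theorem 4 when $n\ge C$ and $k\le cn$. It gives
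$$H_{k,k+1}\ge\frac{\ln2}{\kappa}\ge\frac{(\lambda')^{k-1}\ln 2}{k}.$$
Since $H_{1,n}\ge H_{1,2}$, this also settles the case $k=1$ of the first claim.

Finally, let $1\le T<H_{k,k+1}$. The true law is a trajectory, so by symmetry every node is infected with probability at least $q$ on $[0,T]$. Theorem 3 then gives $T\le1+(2/\alpha^2)^{k+1}\ln(2/q)$. ∎

**Remark 2 (The Order Required).** Orders $2$ and $3$ both have horizon $\Theta(n)$, orders $4$ and $5$ have horizon $\Theta(n^2)$, and so on. For even $k$, the horizon is the square root of the number $\binom nk$ of marginals, up to $e^{O(k)}$. To certify prevalence $q$ until time $n^a$, with $a>0$ not an integer and $n$ large, the least sufficient order is exactly $2\lceil a\rceil$. With Fréchet inequalities alone it is $\Theta(\log n)$.

## IV. Summary and Future Work

Under (A1)–(A3), the moment equations of order $k$ cannot distinguish a long-lived epidemic from one which ends after time $C^k(n/k)^{\lfloor k/2\rfloor}$. The $SIS$ process on the complete graph shows that this cannot be improved by more than a factor $e^{O(k)}$. On that graph, the Fréchet closure of any fixed order loses the epidemic in a time that does not grow with $n$.

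These limits concern certificates of survival, and do not restrict upper bounds on infection. They do not cover observables outside $\mathcal F_k$. Nor do they cover systems which use special properties of the true law, such as the correlation inequalities also considered in [1]. Whether such inequalities can lengthen the horizon is open.

We also do not know whether Theorem 1 is sharp on sparse networks. For fixed $r$ and $\lambda$, on $d$-regular graphs with $\gamma=O(d^{-1/2})$, Theorem 2 certifies survival for a time of order $d^{\,r}$. It would be interesting to decide whether bounded degree forces a horizon independent of $n$, even when all moment inequalities are allowed.
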